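# An Isotropy Criterion for the Viscosity Subgradient Extragradient Algorithm with Random Projection Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscosity subgradient extragradient algorithm of Wairojjana et al. builds a half-space from the output of a projection. We ask what the algorithm computes when these outputs carry independent centred Gaussian errors with covariances $\varepsilon_n^2\Sigma\neq0$. Here $\varepsilon_n$ is negligible compared with the viscosity parameter and may decay arbitrarily fast. We consider solvable variational inequalities whose operator is monotone and Lipschitz on $\mathbb R^d$, $d\ge2$. Let the step size parameter satisfy $\mu<1-1/(4d-5)$. Then the algorithm converges in probability to the selected solution, on every problem whose operator vanishes at that solution, if and only if $\Sigma$ is a multiple of the identity. For any other $\Sigma$, it converges to a wrong solution of a convex quadratic problem, with a bias independent of $\varepsilon_n$. The bound on $\mu$ is asymptotically sharp: the critical value is $1-(1+o(1))/(4d)$ as $d\to\infty$. If the feasible set is bounded and contains no zero of the operator, convergence in probability holds for every $\Sigma$ and every $\mu\in(0,1)$.

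**Keywords:** variational inequalities; subgradient extragradient method; viscosity method; random errors; self-adaptive step size

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of $\mathbb R^d$, $d\ge2$, and let $F:\mathbb R^d\to\mathbb R^d$. The variational inequality problem [1] is:

$$\text{find } u\in\mathcal C \text{ such that } \langle F(u),y-u\rangle\ge0\quad\forall y\in\mathcal C.\tag{1}$$

We impose the following conditions throughout.

- **(b1)** The solution set $S$ of (1) is nonempty.
- **(b2)** $F$ is monotone on $\mathbb R^d$.
- **(b3)** $F$ is $L$-Lipschitz on $\mathbb R^d$.

Let $f:\mathbb R^d\to\mathbb R^d$ be a contraction with constant $\rho<1$. Since $S$ is closed and convex, there is a unique point $u^*=P_S(f(u^*))$. We call it the *selected solution*.

Korpelevich's extragradient method [2] projects twice onto $\mathcal C$ in each iteration. Censor, Gibali and Reich [3] replaced the second projection by one onto a half-space:

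$$v_n=P_{\mathcal C}[u_n-\zeta F(u_n)],\qquad u_{n+1}=P_{\mathbb H_n}[u_n-\zeta F(v_n)],$$

where $\mathbb H_n=\{z:\langle u_n-\zeta F(u_n)-v_n,z-v_n\rangle\le0\}$. Kraikaew and Saejung [4] added a Halpern step, and Yang, Liu and Liu [5] introduced a step size rule that does not use $L$. Wairojjana et al. [6] combined this rule with Moudafi's viscosity step [7] to obtain convergence to $u^*$.

Suppose now that $v_n$ contains an error. Whenever $u_n-\zeta F(u_n)\in\mathcal C$, the normal vector of $\mathbb H_n$ is, up to sign, the error itself. Its length is then irrelevant, so greater accuracy does not remove its effect. Such steps can persist near $u^*$ when $F(u^*)=0$, which is the case in all three test problems of [6]. This raises a question: *do the resulting random half-spaces average out, or do they change the solution that the viscosity step selects?*

Errors have been studied in other forms. Zaslavski [8] and Díaz Millán, Ferreira and Ugon [9] analysed inexact extragradient methods, which do not use $\mathbb H_n$. The closest work known to us is that of Dong et al. [10], who proved that the subgradient extragradient method tolerates summable perturbations added to the *argument* of an exact projection. In stochastic extragradient methods such as [11], the noise is in $F$. For Halpern-type proximal iterations, errors negligible compared with the anchoring parameter are harmless whatever their direction [12]. None of these results covers a half-space built from a randomly perturbed output.

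We study Algorithm 1 below. It is the algorithm of [6] with an error in Step 1 and without the stopping test. We prove the following.

1. If $F(u^*)=0$, $\Sigma$ is a multiple of the identity and $\mu<1-\frac1{4d-5}$, then $u_n\to u^*$ in probability (Theorem 1).
2. For every other $\Sigma$ and every $\mu$, there is a problem with $F(u^*)=0$ on which $u_n$ converges to a different solution (Theorem 2).
3. For $c<1/4$ and large $d$, the first statement fails whenever $\mu\ge1-c/d$ (Theorem 3).
4. If $\mathcal C$ is bounded and contains no zero of $F$, then $u_n\to u^*$ in probability for every $\Sigma$ and $\mu$ (Theorem 4).

Section 2 collects auxiliary results. Section 3 proves the four theorems, and Section 4 gives explicit examples.

---

**Algorithm 1** (viscosity subgradient extragradient method with random projection errors)

**Step 0.** Take $u_0\in\mathbb R^d$, $\mu\in(0,1)$ and $\zeta_0>0$. Take deterministic sequences $\beta_n\in(0,1)$ and $\varepsilon_n>0$ with
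$$\beta_n\to0,\qquad\sum_n\beta_n=\infty,\qquad\varepsilon_n/\beta_n\to0.$$
Let $\xi_n$ be independent $N(0,\Sigma)$ vectors, where $\Sigma\ne0$ is positive semidefinite.

**Step 1.** Put $v_n=P_{\mathcal C}[u_n-\zeta_nF(u_n)]-\varepsilon_n\xi_n$.

**Step 2.** Put $\mathbb H_n=\{z:\langle u_n-\zeta_nF(u_n)-v_n,z-v_n\rangle\le0\}$.

**Step 3.** Put $z_n=P_{\mathbb H_n}[u_n-\zeta_nF(v_n)]$ and $u_{n+1}=\beta_nf(u_n)+(1-\beta_n)z_n$.

**Step 4.** If $\langle F(u_n)-F(v_n),z_n-v_n\rangle>0$, put
$$\zeta_{n+1}=\min\left\{\zeta_n,\ \frac{\mu\|u_n-v_n\|^2+\mu\|z_n-v_n\|^2}{2\langle F(u_n)-F(v_n),z_n-v_n\rangle}\right\}.$$
Otherwise put $\zeta_{n+1}=\zeta_n$. Increase $n$ and repeat from Step 1.

---

## 2. Background

We use the standard properties of metric projections [13]. We write $x_+=\max\{x,0\}$, and $\Phi$ is the standard normal distribution function. The symbols $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on $\mathcal F_n=\sigma(\xi_0,\dots,\xi_{n-1})$.

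**Lemma 1** ([14]). *Let $\chi_n\ge0$ satisfy $\chi_{n+1}\le(1-\alpha_n)\chi_n+\alpha_n\delta_n$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $\chi_n\to0$.*

The next lemma combines this with the weighting device of Robbins and Siegmund [15].

**Lemma 2.** *Let $X_n,\pi_n\ge0$ be $\mathcal F_n$-measurable, with $X_n$ integrable and $\sum\pi_n<\infty$ almost surely. Let $\kappa>0$. Suppose that for each $\delta>0$ there is a deterministic $N$ such that*
$$\mathbb E_nX_{n+1}\le(1-\kappa\beta_n+\pi_n)X_n+\delta\beta_n\qquad(n\ge N).$$
*Then $X_n\to0$ in probability.*

**Proof.** Put $B_n=\prod_{k<n}(1+2\pi_k)$ and $\chi_n=\mathbb E(X_n/B_n)$. For large $n$ we have $1-\kappa\beta_n+\pi_n\le(1-\kappa\beta_n)(1+2\pi_n)$. Since $B_{n+1}\ge1$ is $\mathcal F_n$-measurable, $\chi_{n+1}\le(1-\kappa\beta_n)\chi_n+\delta\beta_n$ for large $n$. Lemma 1 gives $\chi_n\to0$. The claim follows because $\sup_nB_n<\infty$ almost surely. □

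The following lemma describes the mean effect of a random half-space. Its proof uses the classical Laplace representation of $\|x\|^{-2}$ and Gaussian integration by parts [16].

**Lemma 3.** *Let $b,g\in\mathbb R^d$, $\xi\sim N(0,I)$ and $\nu=(b+\xi)/\|b+\xi\|$. There are $\theta\in[0,1/d]$, $\eta\ge0$ and $\alpha\in[0,1]$ such that:*

*(i) $\mathbb E[\langle g,\nu\rangle_+\nu]=\theta g+\eta b$ and $\mathbb E\langle g,\nu\rangle_+^2=\alpha\|g\|^2$.*

*(ii) $\theta\|b\|^2\le1$, and hence $\theta\|b\|\le1$.*

*(iii) If $\frac1{2d-2}\le\gamma\le1$, then*
$$1-2\theta-(1-\gamma)(1-\alpha)\ge\frac{\gamma(d-1)-1/2}{d+\|b\|^2}.$$

**Proof.** By homogeneity we may assume $\|g\|=1$. Let $H$ be continuous and positively homogeneous of degree two, and put $X=b+\xi$. Then
$$\mathbb EH(\nu)=\frac12\int_0^\infty\mathbb E\big[H(X)e^{-s\|X\|^2/2}\big]\,ds.$$
With $t=1/(1+s)$, we have $\|x-b\|^2+s\|x\|^2=t^{-1}\|x-tb\|^2+(1-t)\|b\|^2$. Therefore

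$$\mathbb EH(\nu)=\int_0^1\mathbb EH(\sqrt t\,b+\xi)\,m(dt),\qquad m(dt)=\tfrac12t^{d/2-1}e^{-(1-t)\|b\|^2/2}\,dt.\tag{2}$$

The choice $H(x)=\|x\|^2$ gives $\int(d+t\|b\|^2)\,dm=1$. Thus the total mass $|m|$ lies between $1/(d+\|b\|^2)$ and $1/d$. Since $t^{d/2-1}\le1$, we also have $|m|\,\|b\|^2\le1$.

Let $Z\sim N(0,1)$, $\Psi(x)=\mathbb E(x+Z)_+^2$ and $x_t=\sqrt t\langle g,b\rangle$. Apply (2) to $H(x)=\langle g,x\rangle_+x$ and to $H(x)=\langle g,x\rangle_+^2$. Since $\mathbb E[Z(x+Z)_+]=\Phi(x)$, we obtain (i) with
$$\theta=\int\Phi(x_t)\,dm,\qquad\eta=\int\sqrt t\,\mathbb E(x_t+Z)_+\,dm,\qquad\alpha=\int\Psi(x_t)\,dm.$$
Part (ii) follows from $\theta\le|m|$.

We have $(\Psi-2\Phi)'(x)=2x\Phi(x)$, so $\Psi-2\Phi\ge\Psi(0)-2\Phi(0)=-1/2$. Also $\Psi(x_t)\le1+x_t^2\le1+t\|b\|^2$. The left side of (iii) equals
$$\int\Big[\gamma\big(d+t\|b\|^2-\Psi(x_t)\big)+\Psi(x_t)-2\Phi(x_t)\Big]\,dm,$$
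which is therefore at least $\big(\gamma(d-1)-\tfrac12\big)|m|$. □

## 3. Perturbed Algorithm and Corresponding Convergence Theorems

When discussing a single iteration, we drop the index $n$. Put
$$a=u-\zeta F(u),\qquad p=P_{\mathcal C}(a),\qquad q=a-p,\qquad r=u-p,\qquad h=p-u^*,$$
$$g=r-\zeta F(p),\qquad V=\|u-u^*\|^2,\qquad e=\varepsilon\|\xi\|,\qquad\gamma=1-\frac{\mu}{2-\mu}.$$
All these quantities except $e$ are $\mathcal F_n$-measurable. Almost surely $a-v=q+\varepsilon\xi\ne0$, and we set
$$\nu=\frac{q+\varepsilon\xi}{\|q+\varepsilon\xi\|},\qquad y=g-\langle g,\nu\rangle_+\nu.$$

The letter $K$ denotes deterministic constants, independent of $n$, that may change between occurrences. "For large $n$" always refers to a deterministic threshold.

**Remark 1.** Since $u^*=P_{\mathcal C}[u^*-\zeta F(u^*)]$ and $0<\zeta\le\zeta_0$, we have $\|h\|+\|r\|\le K\sqrt V$ and $\|y\|\le\|g\|\le K(1+\sqrt V)$. Monotonicity and the projection inequality give

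$$\langle r-g,h\rangle=\zeta\langle F(p),p-u^*\rangle\ge0,\qquad\langle q,h\rangle\ge0.\tag{3}$$

As in [5,6], the quotient in Step 4 is at least $\mu/L$, because its denominator is at most $L(\|u-v\|^2+\|z-v\|^2)$. Hence $\zeta_n\ge\underline\zeta:=\min\{\zeta_0,\mu/L\}$. Put
$$\Delta_n=\zeta_n-\zeta_{n+1},\qquad\pi_n=\mathbb E_n\Delta_n,$$
$$\omega=\Delta V+(e+e^2)(1+V),\qquad W=\pi V+\varepsilon(1+V).$$
Then $\mathbb E_n\omega\le KW$. Also $\mathbb E\sum\pi_n\le\zeta_0$, so $\sum\pi_n<\infty$ almost surely.

**Lemma 4.** *Almost surely,*

$$\|z-v\|\le\zeta L\|u-v\|,\qquad\|z-p-y\|\le(2+\zeta L)e,\tag{4}$$

$$\|y\|^2\le(1-\gamma)\|r\|^2+K\omega,\tag{5}$$

$$\|z-u^*\|^2\le V-\|r\|^2+\|y\|^2+2\langle y-r,h\rangle+K\omega.\tag{6}$$

**Proof.** Let $Q$ be the projection onto the cone $\{x:\langle x,\nu\rangle\le0\}$, and let $w=\zeta(F(u)-F(v))$. Then
$$z-v=Q(a-v+w),\qquad Q(a-v)=0,\qquad y=Qg.$$
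Firm nonexpansiveness gives $\|z-v\|^2\le\langle w,z-v\rangle$, which proves the first part of (4). Since $\|a-v+w-g\|\le(1+\zeta L)e$, we have $\|z-v-y\|\le(1+\zeta L)e$. This proves the second part.

Write $\zeta_n=\zeta_{n+1}+\Delta$. Step 4 and (4) yield
$$\|z-v\|^2\le\langle w,z-v\rangle\le\tfrac\mu2\big(\|u-v\|^2+\|z-v\|^2\big)+\zeta_0L^2\Delta\|u-v\|^2.$$
Thus $\|z-v\|^2\le(1-\gamma+K\Delta)\|u-v\|^2$. Now (5) follows from $\|u-v\|\le\|r\|+e$, $\|y\|\le\|z-v\|+Ke$ and Remark 1.

Finally, $V=\|h+r\|^2$, so
$$\|p+y-u^*\|^2=V-\|r\|^2+\|y\|^2+2\langle y-r,h\rangle.$$
Together with (4) and Remark 1, this gives (6). □

In particular, $\|v-u\|+\|z-u\|+\|y\|\le K(\|r\|+e)$. By induction, every $V_n$ is integrable.

**Lemma 5.** *Fix $c,K_0,\delta>0$. For large $n$, on the $\mathcal F_n$-measurable event where*

$$\mathbb E_n\|z_n-u^*\|^2\le V_n-c\|r_n\|^2+K_0W_n,\tag{7}$$

*we have*

$$\mathbb E_nV_{n+1}\le\big(1-(1-\rho)\beta_n+K_0\pi_n\big)V_n+\delta\beta_n.\tag{8}$$

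**Proof.** Let $\delta'=\min\{\delta,1-\rho\}/5$. We claim that there is $K'$ such that, for all $x\in\mathbb R^d$ and $\zeta\in[\underline\zeta,\zeta_0]$,
$$\langle f(u^*)-u^*,x-u^*\rangle\le\delta'(1+\|x-u^*\|^2)+K'\|x-P_{\mathcal C}[x-\zeta F(x)]\|^2.$$
Otherwise, choose a violating pair $(x,\zeta)$ for each $K'=1,2,\dots$. These pairs are bounded and their residuals tend to zero. A cluster point gives $\bar x\in S$ with $\langle f(u^*)-u^*,\bar x-u^*\rangle\ge\delta'$. This contradicts $u^*=P_S(f(u^*))$.

Below, $K'$ denotes constants that may depend on $\delta'$. The claim and Young's inequality give
$$\begin{aligned}\langle f(u)-u^*,z-u^*\rangle&\le\rho V+\langle f(u^*)-u^*,u-u^*\rangle+\|f(u)-u^*\|\,\|z-u\|\\&\le\rho V+2\delta'(1+V)+K'(\|r\|^2+e^2).\end{aligned}$$
Expanding $V_{n+1}=\|(1-\beta)(z-u^*)+\beta(f(u)-u^*)\|^2$ and using (7), we get
$$\begin{aligned}\mathbb E_nV_{n+1}\le{}&\big(1-2(1-\rho)\beta+K_0\pi\big)V-\big(c(1-\beta)^2-K'\beta\big)\|r\|^2\\&+\big(4\delta'\beta+K'(\varepsilon+\beta^2)\big)(1+V).\end{aligned}$$
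For large $n$, the term containing $\|r\|^2$ is nonpositive and $K'(\varepsilon+\beta^2)\le\delta'\beta$. This proves (8). □

**Theorem 1.** *Assume (b1)–(b3) and $F(u^*)=0$. If $\Sigma$ is a multiple of the identity and*
$$\mu<1-\frac1{4d-5},$$
*then $u_n$, $v_n$ and $z_n$ converge to $u^*$ in probability.*

**Proof.** After rescaling $\varepsilon_n$, we may take $\Sigma=I$. The condition on $\mu$ is equivalent to $\gamma>1/(2d-2)$. Conditionally on $\mathcal F_n$, apply Lemma 3 with $b=q/\varepsilon$.

**Claim 1:** We have

$$\mathbb E_n\|z-u^*\|^2\le V-(1-2\theta)\|r\|^2+\mathbb E_n\|y\|^2+KW.\tag{9}$$

Since $F(u^*)=0$, monotonicity gives $\langle r-q,h+r\rangle=\zeta\langle F(u),u-u^*\rangle\ge0$. By (3), it follows that $-\langle r,h\rangle\le\|r\|^2+\|q\|\,\|r\|$. Lemma 3 gives $\mathbb E_ny=(1-\theta)g-\eta q/\varepsilon$ and $\theta\|q\|\le\varepsilon$. Using (3) again,
$$\mathbb E_n\langle y-r,h\rangle\le-\theta\langle r,h\rangle\le\theta\|r\|^2+\varepsilon\|r\|.$$
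Substitution in (6) proves (9).

**Claim 2:** Inequality (7) holds almost surely for every $n$, with fixed constants $c,K_0>0$.

**Case 1:** $\|b\|^2\ge4/\gamma$. Lemma 3(ii) gives $2\theta\le\gamma/2$. By (5) and (9), inequality (7) holds with $c=\gamma/2$.

**Case 2:** $\|b\|^2<4/\gamma$. The event $\{\langle g,\nu\rangle\le0\}$ has conditional probability at least $\Phi(-2/\sqrt\gamma)>0$, and $y=g$ on this event. Integrate (5) over the event and divide by its probability. This yields
$$\|g\|^2\le(1-\gamma)\|r\|^2+KW.$$
Since $\|y\|^2=\|g\|^2-\langle g,\nu\rangle_+^2$, we have $\mathbb E_n\|y\|^2=(1-\alpha)\|g\|^2$. By (9) and Lemma 3(iii), inequality (7) holds with
$$c=\frac{\gamma(d-1)-1/2}{d+4/\gamma}>0.$$

Taking the smaller $c$ and the larger $K_0$ proves Claim 2. Lemmas 5 and 2 now give $V_n\to0$ in probability. The assertions for $v_n$ and $z_n$ follow from $\|v-u\|+\|z-u\|\le K(\sqrt V+e)$. □

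The next theorem shows that isotropy is necessary. Put $\Gamma=\mathbb E[\xi_0\xi_0^T/\|\xi_0\|^2]$.

**Theorem 2.** *Suppose that $\Sigma$ is not a multiple of the identity. Then some unit vector $\ell$ satisfies*
$$\tfrac12\Gamma\ell=\alpha\ell+\tau,\qquad 0\le\alpha\le\tfrac12,\qquad 0\ne\tau\perp\ell.$$
*For any such $\ell$, any parameters in Step 0 and any $s\in(0,\mu]$, let*
$$\mathcal C=\mathbb R^d,\qquad F(u)=\frac s{\zeta_0}\langle u,\ell\rangle\ell,\qquad f\equiv\ell.$$
*Then $u^*=0$ and $F(u^*)=0$, but $u_n$ converges in mean square to the solution*

$$-k,\qquad\text{where}\quad k=\frac{s\,\tau}{1-s(1-\alpha)}\ne0.\tag{10}$$

**Proof. Claim 1:** $\Gamma$ is not a multiple of the identity.

This is a known property of the spatial sign covariance matrix [17], and we include the short argument. Let $\lambda_1>\lambda_2$ be eigenvalues of $\Sigma$. In an eigenbasis, write $\xi_0=(\sqrt{\lambda_i}Z_i)_i$ with independent standard normal $Z_i$, and put $R=\sum_{i\ge3}\lambda_iZ_i^2$. Interchanging $Z_1$ and $Z_2$ in the formula for $\Gamma_{22}$ gives
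$$\Gamma_{11}-\Gamma_{22}=\mathbb E\left[\frac{\lambda_1Z_1^2}{\lambda_1Z_1^2+\lambda_2Z_2^2+R}-\frac{\lambda_2Z_1^2}{\lambda_2Z_1^2+\lambda_1Z_2^2+R}\right].$$
The integrand is positive almost surely. We may therefore take for $\ell$ any unit vector that is not an eigenvector of $\Gamma$.

**Claim 2:** $u_n\to-k$ in mean square.

Here $S=\ell^\perp$, so $u^*=0$. Since $\zeta_0L=s\le\mu$, the step size is constant. Put $x=\langle u,\ell\rangle$. Then
$$q=0,\qquad\nu=\xi/\|\xi\|,\qquad p=u-sx\ell,\qquad g=s^2x\ell.$$
Symmetry of $\nu$ gives $\mathbb E_n[\langle g,\nu\rangle_+\nu]=\frac12\Gamma g$. Consequently,
$$\mathbb E_n(p+y)=u-s\big(1-s(1-\alpha)\big)x\,(\ell+k).$$
Define the linear map $Tu=u-\langle u,\ell\rangle(\ell+k)$. It satisfies $T(\ell+k)=0$ and $T\ell=-k$. Hence $T(p+y-u)$ has conditional mean zero, and its norm is at most $K|x|$.

For $Y_n=Tu_n+k$, Step 3 gives
$$Y_{n+1}=(1-\beta)\big[Y_n+T(p+y-u)+T(z-p-y)\big].$$
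Use (4), the bound $\varepsilon_n\le K\beta_n$ and the inequality $\|A+B\|^2\le(1+\beta)\|A\|^2+(1+1/\beta)\|B\|^2$. For some constant $K_1>0$, we obtain
$$\mathbb E_n\|Y_{n+1}\|^2\le(1-\beta_n)\|Y_n\|^2+K_1x_n^2+K\varepsilon_n.$$

The number $\langle y,\ell\rangle$ lies between $0$ and $s^2x$. With $c_1=s-s^2$, this gives $|x_{n+1}|\le(1-c_1)|x_n|+\beta_n+3e_n$. By convexity of the square,
$$\mathbb E_nx_{n+1}^2\le(1-c_1)x_n^2+K\beta_n^2.$$
Put $X_n=\|Y_n\|^2+(2K_1/c_1)x_n^2$. Once $\beta_n\le c_1/2$, we have

$$\mathbb E_nX_{n+1}\le(1-\beta_n)X_n+K(\beta_n^2+\varepsilon_n).\tag{11}$$

Lemma 1 gives $\mathbb EX_n\to0$. The claim follows from $u_n+k=Y_n+x_n(\ell+k)$. □

**Remark 2.** The failure also occurs on bounded sets. Suppose that $\sum(\beta_n^2+\varepsilon_n)<\infty$. By (11) and the supermartingale convergence theorem, the run above is almost surely bounded. Replacing $\mathcal C$ by a sufficiently large ball centred at $0$ preserves $u^*=0$ and leaves the whole run unchanged with probability as close to one as desired.

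We next show that the bound on $\mu$ in Theorem 1 has the correct leading constant.

**Theorem 3.** *Let $\Sigma$ be a multiple of the identity and let $0<c<1/4$. There is $d_0=d_0(c)$ with the following property. For $d\ge d_0$, $\mu\in[1-c/d,1)$ and any admissible $\zeta_0,\beta_n,\varepsilon_n$, there are a problem satisfying (b1)–(b3) with $F(u^*)=0$ and a starting point such that $\|u_n\|\to\infty$ with probability at least $1/2$.*

**Proof.** Take $\Sigma=I$. Let $\Pi$ be the projection onto the first $2\lfloor d/2\rfloor$ coordinates, and let $J$ be skew-symmetric with $J^2=-\Pi$. Fix $0<t<\mu/(2-\mu)$ and put
$$s=\sqrt t,\qquad\mathcal C=\mathbb R^d,\qquad F=(s/\zeta_0)J,\qquad f\equiv0.$$
Then $u^*=0$.

First consider the iteration with the step size frozen at $\zeta_0$. Estimate (4) remains valid, $\nu$ is uniform on the unit sphere, $p=u-sJu$ and $g=-t\Pi u$. Write $\Pi u=N\ell$, where $N=\|\Pi u\|$ and $\ell$ is a unit vector in the range of $\Pi$ (a fixed one if $N=0$). Put $A=-\langle\ell,\nu\rangle$ and $B=\langle J\ell,\nu\rangle$. Then $\|\Pi(p+y)\|=MN$, where

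$$M=\|(1-t)\ell-sJ\ell-tA_+\Pi\nu\|.\tag{12}$$

Expanding the square gives

$$M^2-1=-t(1-t)+2t(1-t)A_+^2+2stA_+B+t^2A_+^2\|\Pi\nu\|^2.\tag{13}$$

By rotation invariance, the pairs $(M_n,\|\xi_n\|)$ are independent and identically distributed, with a law that does not depend on $u_0$. Since $\|A_+\nu+\ell/2\|=1/2$ and $\|(1-t/2)\ell-sJ\ell\|^2=1+t^2/4$, we also have $1/2\le M\le2$.

**Claim 1:** If $\mathbb E\log M>0$, then Algorithm 1 satisfies $\|u_n\|\to\infty$ with probability tending to one as $N_0\to\infty$.

For the frozen iteration, (4) gives $N_{n+1}\ge(1-\beta_n)M_nN_n-3e_n$. Put $G_n=\prod_{k<n}(1-\beta_k)M_k$. By the strong law of large numbers, $G_n$ grows exponentially almost surely. Thus $Z=\sum_n3e_n/G_{n+1}$ is almost surely finite, and its law does not depend on $u_0$. Moreover, $N_n/G_n\ge N_0-Z$.

Fix $\delta\in(0,1/2]$. The probability of the event $\{Z\le\delta N_0\}$ tends to one as $N_0\to\infty$. On this event,
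$$N_n\ge G_nN_0/2\to\infty,\qquad e_n\le G_{n+1}Z/3\le2\delta N_n.$$

It remains to check that Step 4 leaves the step size unchanged on this event. Put $\delta_0=\frac\mu2-(1-\frac\mu2)t>0$. Since $\|u-v\|\ge sN-e$, a sufficiently small $\delta$ ensures $e\le\delta_0\|u-v\|$ at every iteration. The vector $z-v$ is the projection of $a-v+w$ onto a cone, $\|a-v\|=e$ and $\|z-v\|\le s\|u-v\|$. Hence
$$\begin{aligned}\langle w,z-v\rangle&=\|z-v\|^2-\langle a-v,z-v\rangle\\&\le\|z-v\|^2+\delta_0\|u-v\|^2\le\tfrac\mu2\big(\|u-v\|^2+\|z-v\|^2\big).\end{aligned}$$
So the quotient in Step 4 is at least $\zeta_0$ whenever it is used, and Algorithm 1 coincides with the frozen iteration.

**Claim 2:** For large $d$, the choice $t=1-2c/d$ is admissible and gives $\mathbb E\log M>0$.

It is admissible because
$$\frac\mu{2-\mu}\ge\frac{1-c/d}{1+c/d}>t.$$
We have $\mathbb EA_+^2=1/(2d)$ and $\mathbb E[A_+B]=0$. The fourth moments of the coordinates of $\nu$ are $O(d^{-2})$, and $1-\|\Pi\nu\|^2$ is either zero or the square of one coordinate. For $X=M^2-1$, formula (13) therefore gives
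$$\mathbb EX=\frac{1/2-2c}{d}+O(d^{-2}),\qquad\mathbb EX^2=O(d^{-2}).$$
Since $X\ge-3/4$, we have $\log(1+X)\ge X-2X^2$. As $c<1/4$, the claim follows. □

Theorems 1 and 3 show that the largest bound on $\mu$ for which Theorem 1 holds is $1-(1+o(1))/(4d)$. Our last result treats problems on which neither isotropy nor a restriction on $\mu$ is needed.

**Theorem 4.** *Assume (b1)–(b3). If $\mathcal C$ is bounded and $F$ has no zero in $\mathcal C$, then $u_n$, $v_n$ and $z_n$ converge to $u^*$ in probability, for every $\Sigma\neq0$ and every $\mu\in(0,1)$.*

**Proof.** Let $D$ be the diameter of $\mathcal C$, so that $\|h\|\le D$. By (3), (5) and (6),

$$\|z-u^*\|^2\le V-\gamma\|r\|^2+2\langle y-r,h\rangle+K\omega,\qquad\langle y-r,h\rangle\le-\langle g,\nu\rangle_+\langle\nu,h\rangle.\tag{14}$$

**Claim 1:** There are constants $0<\underline r<\overline r$ such that (7) holds with $c=\gamma/2$ whenever $\|r\|\notin(\underline r,\overline r)$.

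For large $\|r\|$, use $\langle y-r,h\rangle\le K(\|r\|+e)$ in (14).

For sufficiently small $\|r\|$, there is a constant $\underline q>0$ with
$$\|q\|=\|r-\zeta F(u)\|\ge\underline\zeta\min_{\mathcal C}\|F\|-(1+\zeta_0L)\|r\|\ge\underline q.$$
Then $\big\|\nu-q/\|q\|\big\|\le2e/\underline q$. By (3), $\langle\nu,h\rangle\ge-Ke$. Thus $\langle y-r,h\rangle\le K\omega$, and (14) again gives (7).

**Claim 2:** A concave function of $V_n$ satisfies the hypothesis of Lemma 2.

Suppose first that $\underline r<\|r\|<\overline r$. Then $\underline V\le V\le R$ for positive constants $\underline V$ and $R$, and $\mathbb E_nV_{n+1}\le K_1$ for a constant $K_1$. The event $\{\langle\xi,h\rangle\ge0\}$ has conditional probability at least $1/2$. On it, (3) gives $\langle\nu,h\rangle\ge0$, and hence
$$V_{n+1}\le\|z-u^*\|^2+\beta\|f(u)-u^*\|^2\le V-2c_0+K(\omega+\beta),\qquad c_0=\gamma\underline r^2/2.$$
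By Markov's inequality, the event $E=\{V_{n+1}\le V_n-c_0\}$ satisfies $\mathbb P_n(E)\ge\frac14-K\pi_n$ for large $n$.

Choose $\lambda>0$ so large that $\Theta:=(\exp(\lambda c_0)-1)/\lambda\ge4(K_1+1)$. Define the increasing concave function
$$\psi(x)=\int_0^x\exp(-\lambda\min\{t,R\})\,dt.$$

**Case 1:** $\underline r<\|r_n\|<\overline r$. Direct integration on $E$ and concavity off $E$ give
$$\psi(V_{n+1})-\psi(V_n)\le\exp(-\lambda V_n)\,(V_{n+1}-\Theta\mathbf 1_E).$$
For large $n$, it follows that $\mathbb E_n\psi(V_{n+1})\le\psi(V_n)-\exp(-\lambda R)+K\pi_n$. Put $\kappa=(1-\rho)\exp(-\lambda R)$. Since $\psi(\underline V)\le\psi(V_n)\le R$ and $\beta_n\to0$, we obtain, for every $\delta>0$ and large $n$,

$$\mathbb E_n\psi(V_{n+1})\le(1-\kappa\beta_n+K\pi_n)\psi(V_n)+\delta\beta_n.\tag{15}$$

**Case 2:** $\|r_n\|\notin(\underline r,\overline r)$. Claim 1 and Lemma 5 give (8). By concavity,
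$$\mathbb E_n\psi(V_{n+1})\le\psi(V_n)+\psi'(V_n)(\mathbb E_nV_{n+1}-V_n).$$
Since $0<\psi'\le1$ and $\exp(-\lambda R)\psi(x)\le x\psi'(x)\le\psi(x)$, inequality (15) follows again.

In both cases the constant $K$ in (15) is independent of $\delta$. Lemma 2 gives $\psi(V_n)\to0$ in probability, and so $V_n\to0$ in probability. We conclude as in Theorem 1. □

**Remark 3.** A zero of $F$ in $\mathcal C$ solves (1). Thus, for isotropic errors and $\mu<1-1/(4d-5)$, Theorems 1 and 4 together cover every problem satisfying (b1)–(b3) with a bounded feasible set and a unique solution. They do not cover the case in which $F(u^*)\ne0$ and either $\mathcal C$ is unbounded or $F$ vanishes at another solution. We make no claim of almost sure convergence.

## 4. Illustrations

The values in this section are exact consequences of Section 3.

**Example 1.** The finite-dimensional experiments in [6] use $\mu=0.9$ with $d\in\{5,10,20,50\}$, and $\mu=0.5$ with $d=2$. In each of them (b1)–(b3) hold, $u^*=0$ and $F(0)=0$. The bound in Theorem 1 is $2/3$ for $d=2$ and at least $14/15$ for $d\ge5$. With isotropic Gaussian errors and $\varepsilon_n=o(\beta_n)$, all these runs therefore converge to $u^*$ in probability.

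**Example 2.** Let $d=2$, $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ with $\sigma_1,\sigma_2>0$, and $\ell=(1,1)/\sqrt2$. Integration in polar coordinates gives $\Gamma=\operatorname{diag}(\sigma_1,\sigma_2)/(\sigma_1+\sigma_2)$. If $\sigma_1\ne\sigma_2$, the limit in Theorem 2 is
$$\frac{s}{4-3s}\cdot\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\cdot\frac{(-1,1)}{\sqrt2}.$$
Take $s=\mu=1/2$ and $\beta_n=1/(n+2)$. For $\Sigma=\operatorname{diag}(9,1)$, the limit is at distance exactly $1/10$ from $u^*$, even when $\varepsilon_n=10^{-100}2^{-n}$. If the noise is *increased* to $\Sigma=\operatorname{diag}(9,9)$, Theorem 1 shows that the limit is $u^*$.

**Example 3.** Consider the problem in the proof of Theorem 3 with $d=2$, and identify $\mathbb R^2$ with $\mathbb C$. By (12), with probability $1/2$ we have $M=|1-t-is|$. Otherwise $M=|1-\frac t2-is+\frac t2\exp(i\varphi)|$, with $\varphi$ uniformly distributed. The mean value property of $\log|\cdot|$ gives
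$$\mathbb E\log M=\tfrac14\log\big[(1-t+t^2)(1+t^2/4)\big].$$
At $t=5/6$, the expression in brackets is $5239/5184>1$. This value of $t$ is admissible when $\mu>10/11$. In the plane, Theorem 1 thus holds for $\mu<2/3$, while for every $\mu>10/11$ arbitrarily small isotropic errors can make the iterates diverge.
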